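# Pauli Response: Estimating Distributions Privately and Efficiently with Half the Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Hadamard Response estimates a $k$-ary distribution under $\varepsilon$-local differential privacy with an order-optimal number of users, nearly linear time, and $\log k+2$ bits per user. All users run the same mechanism and share no randomness. For such schemes, $\log k$ bits are necessary however many users there are.

We show that quantum reports can be half as long, and no shorter. Our scheme, *Pauli Response (PR)*, is also symmetric and uses no shared randomness or shared entanglement. For $e^\varepsilon\le\sqrt k$, it has order-optimal $\ell_1$ sample complexity with fewer than $\frac12\log k+2$ qubits per user. For general $\varepsilon$, it uses $\max\{\frac12\log k,\ \log\min(e^\varepsilon,k)\}+O(1)$ qubits, and we prove a matching lower bound.

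The server still runs in nearly linear time. It uses a new collective measurement, built from four coherent histogram updates and gates on individual reports. We also show that collective measurements are necessary. With the shortest reports, a server that measures $t\le k$ of them at a time needs a factor $\Theta(\sqrt{k/t})$ more users.

## 1 Introduction

In locally private distribution estimation, each of $n$ users holds a sample from an unknown distribution on $k$ symbols and sends one randomized report to a server. Acharya, Sun and Zhang [1] asked for a scheme that is economical in samples, communication and time at once, and gave one in Hadamard Response (HR). Its sample complexity matches the lower bound of [3], its running time is nearly linear, and its report length is within two bits of the minimum for symmetric schemes without shared randomness [2]. Classically, little room is left. We determine how much is left when the data remain classical but the reports may be quantum states.

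The privacy guarantee is unchanged: the outcome of every measurement of a report must be locally private in the usual sense. Quantum reports are known to improve the constants in some privacy-utility trade-offs [7, 8].

**1. Utility.** Can quantum reports lower the order of the sample complexity?

The communication bound of [2] is a dimension count. The $k$ output distributions must be linearly independent, so there must be $k$ outputs. Density matrices on $\mathbb C^d$ span $d^2$ dimensions, so the count now requires only $d\ge\sqrt k$. Linear independence, however, says nothing about how many users are needed.

**2. Communication.** Are reports of dimension $O(\sqrt k)$ compatible with optimal sample complexity?

The server could treat the reports as copies of an unknown state and run tomography. Sample-optimal tomography [9, 10] has polynomial-size circuits based on the Schur transform (see [11, 12]), but we know of none of nearly linear size. This route would give up the running time that motivated HR.

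**3. Computation.** Can short reports be decoded in nearly linear time, and how many must be measured together?

We answer all three questions for $\ell_1$ distance.

### 1.1 Organization

Section 2 gives the model, earlier work and our results. Section 3 defines the mechanisms, and Section 4 gives the fast decoder. Section 5 treats servers with limited joint measurements. Section 6 proves the lower bounds, with one lemma deferred to Appendix A.

## 2 Preliminaries

Write $[k]=\{0,\dots,k-1\}$, where $k\ge2$. Logarithms are in base 2. We write $X,Y,Z$ for the Pauli matrices, $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, and $\oplus$ for bitwise XOR.

**Local privacy with quantum reports.** A mechanism assigns a density matrix $\rho_x$ on $\mathbb C^d$ to each $x\in[k]$. Its communication is $\log d$ qubits. As in [7, 8], it is $\varepsilon$-LDP if

$$\rho_x\preceq e^\varepsilon\rho_{x'}\quad\text{for all }x,x'. \tag{1}$$

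Equivalently, every measurement of the report gives a classical $\varepsilon$-LDP channel. Classical mechanisms are those with diagonal $\rho_x$.

**Symmetry.** Throughout, all users apply the same mechanism, independently. When their samples are i.i.d. from $p$, the server receives $\rho_p^{\otimes n}$, where $\rho_p=\sum_xp(x)\rho_x$.

**Estimation.** A scheme has *accuracy* $\alpha$ if, for every $p$, its output satisfies $\|\hat p-p\|_1<\alpha$ with probability at least $0.9$. Running time counts one- and two-qubit gates and classical operations. A server is *$t$-fold* if it measures the reports in groups of at most $t$ and keeps only classical information between groups. It may choose its measurements adaptively. An unrestricted server is $n$-fold.

We use the notation

$$g=\frac{(e^\varepsilon-1)^2}{e^\varepsilon},\qquad \gamma=\min\{g,d,k\}.$$

Thus $g=\Theta(\varepsilon^2)$ for $\varepsilon\le1$, and $g=\Theta(e^\varepsilon)$ for $\varepsilon\ge1$.

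### 2.1 Previous results

**Classical schemes.** The optimal sample complexity is $\Theta(k^2/(\alpha^2\min\{g,k\}))$ [3], and HR attains it. Projective geometries and block designs improve its leading constant [4, 5], but remain subject to the $\log k$ bound of [2]. Shorter classical reports are possible if users have different roles or share randomness with the server [2, 6]. Like [1], we allow neither.

**Quantum schemes.** The closest work is by Nam, Park, Lee and Bae [7]. They encode $k$ symbols as noisy equiangular states in dimension $\lceil\sqrt k\rceil$, and beat the classical error exponents in certain testing problems with $3\le k\le9$. So the use of dimension $\sqrt k$ for private reports is theirs. Yoshida [8] studies optimal quantum mechanisms in the high privacy limit. We know of no earlier bounds on the trade-off among samples, qubits and time for private distribution estimation.

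| Scheme | Report length | Samples | Server time |
|---|---|---|---|
| HR [1] | $\log k+2$ bits | $k^2/(\varepsilon^2\alpha^2)$ | $\tilde O(n)$ |
| Classical lower bounds [2, 3] | $\log k$ bits | $k^2/(\varepsilon^2\alpha^2)$ | |
| PR, measured one at a time | $\frac12\log k+2$ qubits | $k^{5/2}/(\varepsilon^2\alpha^2)$ | $\tilde O(n)$ |
| **PR, measured collectively** | $\frac12\log k+2$ qubits | $k^2/(\varepsilon^2\alpha^2)$ | $\tilde O(n)$ |
| Quantum lower bounds (Section 6) | $\frac12\log k$ qubits | $k^2/(\varepsilon^2\alpha^2)$ | |

Table 1: Symmetric schemes for $\varepsilon\le1$. Sample sizes are up to constant factors.

### 2.2 Motivation and our results

The third row of Table 1 shows the difficulty. Short reports store the $k$ probabilities in observables that do not commute, and a measurement of one report reads only about $\sqrt k$ of them. We need to read all of them from the same reports, at polylogarithmic cost per report.

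**Theorem 1.** *Let $k\ge2$, $\varepsilon>0$ and $0<\alpha\le1/600$. All implied constants below are absolute.*

*(a) For every $d\ge4\sqrt k$, there is an $\varepsilon$-LDP scheme with reports of dimension at most $d$ that has accuracy $\alpha$ with $n=O(k^2/(\gamma\alpha^2))$ users. Each user takes time $O(\log k)$, and the server takes time $\tilde O(n)$.*

*(b) If $d<\sqrt k$, no scheme has accuracy $\alpha$. For any $d$, an $\varepsilon$-LDP scheme with accuracy $\alpha$ and a $t$-fold server needs*

$$n=\Omega\left(\frac{k^2}{\gamma\alpha^2}\max\left\{1,\frac{k}{d\sqrt t}\right\}\right). \tag{2}$$

*(c) For $d\ge4\sqrt k$, the bound (2) is attained whenever $t=1$, or $t\ge k$, or $d=O(\sqrt k)$.*

Hence quantum reports do not change the order of the optimal sample complexity. The shortest reports that attain it have

$$\max\left\{\tfrac12\log k,\ \log\min(e^\varepsilon,k)\right\}\pm O(1)$$

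qubits. If the server measures reports one at a time, it needs $\log k-O(1)$ qubits per user to attain it, so HR remains optimal for such servers.

## 3 A family of $\varepsilon$-LDP schemes

HR favors a set of outputs chosen by the input. We favor a subspace chosen by the input.

Let $K$ be the least power of four with $K\ge k$, and pad $p$ with zeros. Choose powers of two $m,B$ with $\sqrt K\le m\le K$ and $B\le m$. Put

$$b=\frac mB,\qquad L=\frac Km\le m,\qquad \eta=\frac1{Lb}=\frac BK.$$

Let $W=I_B\otimes H_b$, where $H_b$ is Sylvester's Hadamard matrix. This is the block pattern of [1, Section 5], with zeros outside the diagonal blocks. Identify the symbols with pairs $x=(a,j)\in[m]\times[L]$. Reports have dimension $2m$, with basis $|s,z\rangle$ for $s\in\{0,1\}$ and $z\in[m]$. Define

$$T_x=\sum_{z\in[m]}W(a,z)\Big(|0,z\rangle\langle1,z\oplus j|+|1,z\oplus j\rangle\langle0,z|\Big). \tag{3}$$

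Thus $T_x$ writes row $a$ of $W$ along the $j$th of $L$ disjoint matchings. For $B=1$, it is a tensor product of Pauli matrices, up to sign.

**Lemma 2.** *The matrices $T_x$ are real, symmetric and traceless, and:*

1. *$T_x^2$ is a projection of rank $2b$, and $\eta\sum_xT_x^2=I$.*
2. *$\operatorname{tr}(T_xT_y)=2b\,\mathbb I\{x=y\}$ and $\operatorname{tr}(T_xT_y^2)=0$.*
3. *$\sum_yT_yT_xT_y=b\,T_x$.*

*Proof.* Each row and column of $W$ has $b$ nonzero entries, and $WW^{\mathsf T}=W^{\mathsf T}W=bI$. Each $T_x$ flips $s$, and each $T_x^2$ is diagonal. These facts give parts 1 and 2. For $y=(a',j')$,

$$\langle0,z|T_yT_xT_y|1,z'\oplus j'\rangle=W(a',z)\,W(a',z')\,\langle1,z\oplus j'|T_x|0,z'\rangle.$$

The sum over $a'$ is $b\,W(a,z)\,\mathbb I\{z=z',\,j=j'\}$. Since $T_yT_xT_y$ is symmetric and flips $s$, part 3 follows. □

**Privatization scheme.** Let $\Pi_x=(T_x^2+T_x)/2$, the rank $b$ projection onto the $+1$ eigenspace of $T_x$. Pauli Response is

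$$\rho_x=\frac{I+(e^\varepsilon-1)\Pi_x}{2m+(e^\varepsilon-1)b}=(1-\lambda)\frac I{2m}+\lambda\frac{\Pi_x}b,\qquad \lambda=\frac{e^\varepsilon-1}{2B+e^\varepsilon-1}.$$

The numerator lies between $I$ and $e^\varepsilon I$, so (1) holds. By Lemma 2,

$$\operatorname{tr}(\rho_pT_x)=\lambda p(x). \tag{4}$$

To prepare $\rho_x$, the user sends a uniformly random basis state with probability $1-\lambda$. Otherwise she picks $z$ uniformly from the support of row $a$ and sends

$$\big(|0,z\rangle+W(a,z)\,|1,z\oplus j\rangle\big)/\sqrt2 .$$

This takes $O(\log k)$ gates.

## 4 Optimal estimation in nearly linear time

**Performance.** The server works on batches of $K^2/B$ reports.

**Theorem 3.** *If $n$ is a multiple of $K^2/B$, the estimator (5) below is unbiased, and for every $p$,*

$$\mathbb E\|\hat p-p\|_1\le\frac{10K}{\lambda\sqrt{Bn}}.$$

**Corollary 4.** *The sample bound in Theorem 1(a) holds. If $e^\varepsilon\le\sqrt k$, then $O(k^2/(g\alpha^2))$ users suffice with $1+\lceil\frac12\log k\rceil$ qubits each.*

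*Proof.* Let $m$ be the largest power of two at most $\min\{d/2,K\}$. Since $K<4k$, we have $m\ge\sqrt K$. Let $B$ be the largest power of two at most $\min\{e^\varepsilon,m\}$. Then $\lambda=\Theta(\min\{\varepsilon,1\})$ and $B\lambda^2=\Theta(\min\{g,m\})=\Theta(\gamma)$. By Markov's inequality, $O(1/(\lambda\alpha)^2)$ batches suffice. Zeroing the negative entries of $\hat p$ and normalizing at most doubles the error. For the second claim, take $m=\sqrt K$. □

**Estimation.** The server keeps $K$ quantum counters $N_x$, each with a basis indexed by the integers. To each report it attaches an index register and a flag qubit, using the map

$$J\xi=\sqrt\eta\sum_x|x\rangle\otimes|+\rangle\otimes T_x^2\xi .$$

This is an isometry by Lemma 2. Let $U_x$ be given by (3) with $W(a,z)$ replaced by $H_b(a\bmod b,\,z\bmod b)$. Then $U_x$ is a real symmetric unitary, and $U_xT_x^2=T_x$. Put

$$A_0=\sum_x|x\rangle\langle x|\otimes Y\otimes U_x .$$

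A *pulse* consists of three unitary steps:

- Add to each $N_x$ the number of reports with index $x$ and flag 1.
- Apply $e^{i\pi A_0/4}$ to each report with its two registers.
- Subtract from each $N_x$ the number of reports that now have index $x$ and flag 1.

---

**The echo estimator**

**Input:** $r$ batches of $t=K/\eta=K^2/B$ reports.

For each batch:

1. Prepare every counter in the state $(|0\rangle+|1\rangle)/\sqrt2$, and apply $J$ to every report.
2. Apply a pulse.
3. Apply the reflection $2JJ^\dagger-I$ to each report with its two registers.
4. Apply a second pulse, and measure the counters.

Let $\bar N_x$ be the average reading of counter $x$ over the batches. Output

$$\hat p(x)=\frac{2\bar N_x-1}{K\beta\lambda},\qquad\text{where }\beta=1+\frac{\eta^2(2b-1)}4. \tag{5}$$

---

In an ordinary histogram, each report adds about one unit of variance, summed over the counters. Here the reflection makes the second pulse nearly undo the first. Each report still shifts the mean of $N_x$ by about $\eta\lambda p(x)/2$, but its unit of variance shrinks to $O(\eta)$.

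Several ingredients are known. Coupling many copies weakly to one pointer is the basis of gentle measurement [13]. Steps 2–4 are a short signal processing sequence in the sense of [14]. The use of real matrices to make noncommuting observables compatible appears in multiparameter metrology [15].

**Proof of Theorem 3.** We analyze one batch, in five steps.

*Step 1: the Fourier picture.* Represent the state $|N\rangle$ of counter $x$ by the function $e^{iNq_x}$ on the circle, with uniform probability measure. An increment is then multiplication by $e^{iq_x}$, and $N_x=-i\partial_x$, where $\partial_x=\partial/\partial q_x$. The counters start in

$$\varphi(q)=\prod_x\frac{1+e^{iq_x}}{\sqrt2}.$$

Write $\mathbb E_q$ for expectation under the density $|\varphi|^2=\prod_x(1+\cos q_x)$. The $q_x$ are independent and symmetric, and

$$\mathbb E_q\cos q_x=\mathbb E_q\cos^2q_x=\mathbb E_q\sin^2q_x=\tfrac12,\qquad \mathbb E_q[\cos q_x\sin^2q_x]=\tfrac18. \tag{6}$$

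For fixed $q$, a pulse acts separately on each report, as $(I+iA)/\sqrt2$, where

$$A=\sum_x|x\rangle\langle x|\otimes(X\sin q_x+Y\cos q_x)\otimes U_x,\qquad A^2=I.$$

Define

$$G=J^\dagger AJ=\eta\sum_x\sin q_x\,T_x,\qquad F=(iI-A)J.$$

The whole procedure applies to each report the isometry

$$V=\tfrac12(I+iA)(2JJ^\dagger-I)(I+iA)J=J+FG.$$

*Step 2: the effect of one report.* Fix $x$, and let a prime denote $\partial_x$. Then

$$G'=\eta\cos q_x\,T_x,\qquad V'=FG'-A'JG. \tag{7}$$

We have $F^\dagger F=2I$ and $J^\dagger F=iI-G$. Also $AA'=-i\,|x\rangle\langle x|\otimes Z\otimes I$ and $\langle+|Z|+\rangle=0$, so $J^\dagger AA'J=0$. It follows that $V^\dagger F=iI+G$ and $V^\dagger A'J=G'-iGG'$. Therefore

$$-iV^\dagger V'=G'+GG'G-i(GG'-G'G).$$

Let $\psi$ be a purification of $\rho_p$, with all operators acting trivially on the purifying system. Put $v=V\psi$ and $\kappa_x=\langle v,-i\partial_xv\rangle$. The matrix $GG'-G'G$ is antisymmetric and $\rho_p$ is symmetric, so their product has trace zero. With (4), this gives

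$$\kappa_x=\eta\cos q_x\,\big(\lambda p(x)+\langle G\psi,T_xG\psi\rangle\big). \tag{8}$$

*Step 3: the counters.* The state before measurement is $\Psi=\varphi\,v^{\otimes t}$. Write $-i\partial_xv=\kappa_xv+v_x^\perp$, where $v_x^\perp$ is orthogonal to $v$. Then

$$(N_x-\tfrac12)\Psi=\big[(N_x-\tfrac12)\varphi+t\kappa_x\varphi\big]v^{\otimes t}+\varphi\sum_{\ell=1}^tv^{\otimes(\ell-1)}\otimes v_x^\perp\otimes v^{\otimes(t-\ell)}.$$

For each $q$, these $t+1$ terms are mutually orthogonal. The function $(N_x-\frac12)\varphi$ has norm $\frac12$ and is orthogonal to $\varphi$. Hence

$$\mathbb E[N_x-\tfrac12]=t\,\mathbb E_q\kappa_x, \tag{9}$$

$$\sqrt{\operatorname{Var}N_x}\le\tfrac12+t\sqrt{\mathbb E_q\kappa_x^2}+\sqrt{t\,\mathbb E_q\|\partial_xv\|^2}. \tag{10}$$

*Step 4: the mean.* Expand both factors $G$ in (8). The cross terms have mean zero by symmetry. By (6) and Lemma 2,

$$\mathbb E_q[\cos q_x\,GT_xG]=\eta^2\Big(\tfrac14\sum_yT_yT_xT_y-\tfrac18T_x^3\Big)=\frac{\eta^2(2b-1)}8\,T_x.$$

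So $\mathbb E_q\kappa_x=\eta\beta\lambda p(x)/2$. Since $t\eta=K$, equation (9) shows that (5) is unbiased.

*Step 5: the variance.* By (7),

$$\|\partial_xv\|^2\le4\eta^2\cos^2q_x\,\|T_x\psi\|^2+2\eta\,\|T_xG\psi\|^2.$$

We sum over $x$, using $\eta\sum_xT_x^2=I$ and $\mathbb E_q\|G\psi\|^2=\eta/2$:

$$\sum_x\mathbb E_q\|\partial_xv\|^2\le3\eta. \tag{11}$$

Next put $w(x)=\eta^2\sum_y\|T_xT_y\psi\|^2$. Two uses of Lemma 2 give $\sum_xw(x)=1$. Since $-T_x^2\preceq T_x\preceq T_x^2$,

$$\mathbb E_q\langle G\psi,T_xG\psi\rangle^2\le\mathbb E_q\Big\|\eta\sum_y\sin q_y\,T_xT_y\psi\Big\|^4\le3w(x)^2.$$

For the last inequality, expand the fourth power. Only terms whose four indices pair up survive, and each of the three pairings contributes at most $w(x)^2$ in absolute value. Now (8) gives

$$\sum_x\sqrt{\mathbb E_q\kappa_x^2}\le\eta\sum_x\big(\lambda p(x)+\sqrt3\,w(x)\big)\le(1+\sqrt3)\,\eta. \tag{12}$$

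Combining (10), (11) and (12) with Cauchy–Schwarz and $t\eta=K$,

$$\sum_x\sqrt{\operatorname{Var}N_x}\le\tfrac K2+(1+\sqrt3)K+\sqrt3K<5K.$$

The batches are independent and $\beta\ge1$, so $\mathbb E\|\hat p-p\|_1\le10/(\lambda\sqrt r)$. Substituting $r=nB/K^2$ finishes the proof. □

### 4.1 Computational complexity

**Operations on one report.** To apply $J$ to $|s,z\rangle$, put the flag, $j$, and the low $\log b$ bits of $a$ in uniform superposition. Then copy the high $\log B$ bits of $z\oplus sj$ into the high bits of $a$. For the reflection, undo this circuit, reflect about the all-zero state of the attached registers, and redo it.

The operator $A_0$ consists of $Y$ on the flag, a sign given by an inner product modulo 2, and the map $(s,z)\mapsto(1-s,z\oplus j)$. To apply $e^{i\pi A_0/4}$, write the eigenvalue $\pm1$ of $A_0$ into an ancilla with a controlled $A_0$, apply a phase, and uncompute. Each of these operations takes $O(\log K)$ gates.

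**Operations on the counters.** The counters stay in $[-2t,2t+1]$, so $O(\log K)$ qubits represent each one exactly. By Step 1, operations belonging to different reports commute. We may therefore process a batch in chunks of $K$ reports, discard each chunk after its second pulse, and measure the counters at the end.

The histogram of a chunk has a Boolean circuit of size $K\operatorname{polylog}K$. Use a sorting network to sort the indices together with one marker per symbol, placing each marker after the indices equal to it. Take prefix sums of the flags, extract the markers with a second sort, and take differences. We run this circuit reversibly, add its output to the counters (or subtract it), and uncompute. Sorting networks are used in this way for parallel quantum memory access in [16]. We have proved the following, which completes Theorem 1(a).

**Theorem 5.** *The echo estimator can be implemented exactly in time $\tilde O(n)$, with $\tilde O(k)$ qubits in use at any time.*

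## 5 Limited joint measurements

The same mechanism also serves $t$-fold servers. We make no claim about running time in part (ii) below.

**Theorem 6.** *(i) A 1-fold server can achieve $\mathbb E\|\hat p-p\|_2^2\le LK/(B\lambda^2n)$.*

*(ii) If $t$ divides $n$, a $t$-fold server can achieve*

$$\mathbb E\|\hat p-p\|_2^2=O\left(\frac K{B\lambda^2n}\Big(1+\sqrt{K/t}\Big)\right).$$

*Proof.* (i) For each report, choose $j\in[L]$ uniformly and measure in the basis $(|0,z\rangle\pm|1,z\oplus j\rangle)/\sqrt2$. This basis diagonalizes every $T_{(a,j)}$. Estimate $p(a,j)$ by $L/\lambda$ times the observed eigenvalue, and all other coordinates by zero. This estimate is unbiased, with total second moment $L\lambda^{-2}\sum_x\operatorname{tr}(\rho_pT_x^2)=LK/(B\lambda^2)$. Average over the reports. Fast Hadamard transforms of the signed counts compute the average in time $\tilde O(n+K)$.

(ii) We use a result of Pelecanos, Spilecki and Wright [17]: from $s$ copies of any state on $\mathbb C^D$, one can obtain an unbiased estimate with mean squared Frobenius error $O(D/s+D^2/s^{3/2})$. This is their Theorems 1.3 and 1.4, with the standard $O(\sqrt s)$ bound on the expected number of rows of the sampled Young diagram.

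The state $\rho_p$ is block diagonal, with $m/L$ blocks of dimension $2L$ indexed by $c=\lfloor z/L\rfloor$. In a group of $t$ reports, measure $c$ on each. Apply [17] to the $t_c$ reports in block $c$, and weight the result by $t_c/t$. The resulting $\hat\rho$ is unbiased, and

$$\mathbb E\|\hat\rho-\rho_p\|_F^2\le\frac1t+\frac{O(1)}{t^2}\,\mathbb E\sum_c\big(Lt_c+L^2\sqrt{t_c}\big)=O\left(\frac Lt\Big(1+\sqrt{K/t}\Big)\right),$$

because $\sum_c\sqrt{t_c}\le\sqrt{tm/L}$. Put $\hat p(x)=\operatorname{tr}(\hat\rho\,T_x)/\lambda$. By Lemma 2, $\|\hat p-p\|_2^2\le2b\lambda^{-2}\|\hat\rho-\rho_p\|_F^2$. Average over the groups and use $bL=K/B$. □

Now take $m,B$ as in Corollary 4, use groups of size $\min\{t,K\}$, and apply $\|\cdot\|_1\le\sqrt K\|\cdot\|_2$. For $d\ge4\sqrt k$, accuracy $\alpha$ is achieved with

$$n=O\left(\frac{k^2}{\gamma\alpha^2}\max\Big\{1,\ \min\big\{k/d,\ \sqrt{k/t}\big\}\Big\}\right). \tag{13}$$

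This proves Theorem 1(c). The bounds (2) and (13) differ when both $\sqrt k\ll d\ll k$ and $1\ll t\ll k$, and we leave that range open.

## 6 Lower bounds

Suppose first that $d^2<k$. Then the $\rho_x$ are linearly dependent over the reals, and the coefficients of a dependence sum to zero. As in [2], its positive and negative parts give two distributions with disjoint supports and the same report state. No estimator has accuracy $\alpha$ for both.

To prove (2), we bound Fisher information and apply the van Trees inequality, as [18] does classically. Following [19], we perturb $p$ in the directions about which the mechanism reveals least.

**Two information bounds.** For $\rho\succ0$ and Hermitian $\Delta$, define

$$\|\Delta\|_\rho^2=\max_{H=H^\dagger}\big\{2\operatorname{tr}(\Delta H)-\operatorname{tr}(\rho H^2)\big\}.$$

This is the Euclidean norm dual to $\operatorname{tr}(\rho H^2)^{1/2}$. If $\rho\succeq\sigma/2$, then $\|\Delta\|_\rho^2\le2\|\Delta\|_\sigma^2$. For traceless $\Delta$ and a given measurement on $t$ copies, let $\mathcal I(\Delta)$ be the Fisher information at $\theta=0$ of its outcome on $(\rho+\theta\Delta)^{\otimes t}$. The Braunstein–Caves inequality [20] states that

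$$\mathcal I(\Delta)\le t\,\|\Delta\|_\rho^2. \tag{14}$$

Let $\sigma=\frac1k\sum_x\rho_x$. By restricting to its support, we may assume $\sigma\succ0$.

**Lemma 7.** *Every $\varepsilon$-LDP mechanism satisfies $\frac1k\sum_x\|\rho_x-\sigma\|_\sigma^2\le\gamma$.*

*Proof.* Work in an eigenbasis $\{|z\rangle\}$ of the maximizing $H$. Then $\|\rho_x-\sigma\|_\sigma^2$ is at most the variance of $\langle z|\rho_x|z\rangle/\langle z|\sigma|z\rangle$, where $z$ has probability $\langle z|\sigma|z\rangle$. This ratio has mean 1 and lies in both $[e^{-\varepsilon},e^\varepsilon]$ and $[0,k]$. Its variance is therefore at most $(e^\varepsilon-1)(1-e^{-\varepsilon})=g$, and at most $k-1$.

Next, $\|\sigma^{-1/2}\Delta-\sigma^{1/2}H\|_F^2\ge0$ gives $\|\Delta\|_\sigma^2\le\operatorname{tr}(\Delta^2\sigma^{-1})$. Hence $\|\rho_x-\sigma\|_\sigma^2\le\operatorname{tr}(\rho_x^2\sigma^{-1})\le\operatorname{tr}(\rho_x\sigma^{-1})$. The average of the last expression over $x$ is at most $d$. □

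**Lemma 8.** *Let $\rho\succ0$ be any state on $\mathbb C^d$. Let $\Delta_1,\Delta_2,\dots$ be traceless Hermitian matrices whose Gram matrix for $\|\cdot\|_\rho$ is at most the identity. Then every measurement on $t$ copies satisfies*

$$\sum_\ell\mathcal I(\Delta_\ell)\le15\,d\,t^{3/2}.$$

For $t=1$ and $t=2$, this is known with better constants [21, 22]. The $\sqrt t$ limit on the gain per copy was found for tomography in [23] and extended in [24, 25]. Here the mechanism chooses $\rho$, so we need a bound that holds for every spectrum. Appendix A gives a direct proof.

**Proof of (2).** Repeat the scheme a constant number of times, and output an estimate that is within $2\alpha$ of a majority of the estimates. The error is then at most $3\alpha$ with probability $0.999$. It suffices to bound the number $n$ of users in this repeated scheme.

Let $\delta=300\alpha\le\frac12$ and $u=\lfloor k/2\rfloor\ge k/3$. For $\theta\in[-1,1]^u$ and $\ell\in[u]$, put

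$$p_\theta(2\ell)=\frac{1+\delta\theta_\ell}k,\qquad p_\theta(2\ell+1)=\frac{1-\delta\theta_\ell}k.$$

A remaining symbol, if any, has mass $1/k$. With $\Delta_\ell=\rho_{2\ell}-\rho_{2\ell+1}$, the report state is

$$\rho_\theta=\sigma+\frac\delta k\sum_\ell\theta_\ell\Delta_\ell\succeq\frac\sigma2.$$

By Lemma 7, the Gram matrix of the $\Delta_\ell$ for $\|\cdot\|_\sigma$ has trace at most $2k\gamma$. So it has $\nu=\lceil u/2\rceil\ge k/6$ orthonormal eigenvectors $e_1,\dots,e_\nu$ with eigenvalues at most $12\gamma$. At every $\theta$, the derivatives of $\rho_\theta$ in these directions have Gram matrix at most $(24\gamma\delta^2/k^2)I$ for $\|\cdot\|_{\rho_\theta}$.

Consider a group of $t'\le t$ reports, conditionally on earlier outcomes. By (14) and Lemma 8, its Fisher information, summed over the $\nu$ directions, is at most $(24\gamma\delta^2/k^2)\,t'\min\{\nu,15d\sqrt t\}$. By the chain rule, the same sum for the whole transcript is at most

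$$\Phi=\frac{360\,n\gamma\delta^2}{k^2}\min\{k,d\sqrt t\}.$$

Give $\theta$ the prior density $\prod_\ell\cos^2(\pi\theta_\ell/2)$, whose Fisher information matrix is $\pi^2I$. The van Trees inequality [26] states that, for any estimator $\hat\theta$ and unit vector $e$,

$$\mathbb E\langle e,\hat\theta-\theta\rangle^2\ge\frac1{\bar{\mathcal I}_e+\pi^2},$$

where $\bar{\mathcal I}_e$ is the prior average of the Fisher information in direction $e$. Summing over $e_1,\dots,e_\nu$ and using convexity,

$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{\nu^2}{\Phi+\pi^2\nu}.$$

If $\Phi\le\nu$, the right side is at least $\nu/11\ge k/66$.

On the other hand, let $\hat\theta_\ell$ be $k(\hat p(2\ell)-\hat p(2\ell+1))/(2\delta)$, clipped to $[-1,1]$. When the scheme succeeds,

$$\|\hat\theta-\theta\|_2^2\le2\|\hat\theta-\theta\|_1\le3k\alpha/\delta=0.01k.$$

In all cases $\|\hat\theta-\theta\|_2^2\le2k$. So $\mathbb E\|\hat\theta-\theta\|_2^2\le0.012k<k/66$. Therefore $\Phi>\nu\ge k/6$, which is (2). □

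## A Proof of Lemma 8

Let $\{M_z\}$ be the measurement. For continuous outcomes, read $M_z$ as a density. Using the change of variables from [22, 24], define the states

$$\tau_z=\frac{(\rho^{1/2})^{\otimes t}M_z(\rho^{1/2})^{\otimes t}}{\operatorname{tr}(M_z\rho^{\otimes t})}.$$

Their average over the outcome $z$ is $\rho^{\otimes t}$. Let $\Gamma=\Gamma_z$ be the sum of the $t$ one-copy marginals of $\tau_z$, so that $\mathbb E\Gamma=t\rho$. For a matrix $O$, let $\widehat O$ be the sum of its actions on the $t$ copies. Then $\operatorname{tr}(\Gamma O)=\operatorname{tr}(\tau_z\widehat O)$.

The score in direction $\Delta_\ell$ is $\operatorname{tr}(\Delta_\ell H)$, where $H=\rho^{-1/2}(\Gamma-t\rho)\rho^{-1/2}$. By the assumption on the Gram matrix, the squared scores sum to at most $\operatorname{tr}(\rho H^2)$. In an eigenbasis of $\rho$, with eigenvalues $\mu_a$, this gives

$$\sum_\ell\mathcal I(\Delta_\ell)\le\sum_{a,c}\frac{\operatorname{Var}\Gamma_{ca}}{\mu_a}. \tag{15}$$

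Call an index $a$ *heavy* if $\mu_a>t^{-1/2}$, and *light* otherwise.

**Pairs with a heavy index.** Let $O=|a\rangle\langle c|-\mu_a\mathbb I\{a=c\}I$, so that $\operatorname{tr}(\rho O)=0$. By Cauchy–Schwarz,

$$\operatorname{Var}\Gamma_{ca}=\mathbb E|\operatorname{tr}(\tau_z\widehat O)|^2\le\operatorname{tr}(\rho^{\otimes t}\widehat O\widehat O^\dagger)=t\operatorname{tr}(\rho OO^\dagger)\le t\mu_a.$$

At most $2d\sqrt t$ pairs contain a heavy index. They contribute at most $2dt^{3/2}$ to (15).

**Pairs of light indices.** Let $E$ be the span of the light eigenvectors, and let $\Gamma_E$ be the compression of $\Gamma$ to $E$. For a set $S$ of copies, let $P_S$ project those copies onto the symmetric subspace of $E^{\otimes S}$. Put

$$h=\lceil9\sqrt t\rceil+1,\qquad\Lambda=hI+\sum_{|S|=h}P_S.$$

For a unit vector $v\in E$, let $R_v=\widehat{|v\rangle\langle v|}$. Then

$$\binom{R_v}h=\sum_{|S|=h}|v\rangle\langle v|^{\otimes S}\preceq\sum_{|S|=h}P_S.$$

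Every integer $N\ge0$ satisfies $N\le h+\binom Nh$, so $R_v\preceq\Lambda$.

We claim that for every light $a$,

$$(\Gamma_E^2)_{aa}\le\operatorname{tr}(\tau_z\Lambda R_a). \tag{16}$$

The operator $\Lambda$ commutes with $\widehat O$ for every $O$ supported on $E$. So neither side of (16) changes if we delete the blocks of $\tau_z$ between different eigenspaces of $\Lambda$. The left side is convex in $\tau_z$ and the right side is linear. We may therefore assume that $\tau_z$ lies in one eigenspace, with eigenvalue $\omega$. Then $0\preceq\Gamma_E\preceq\omega I$, and $(\Gamma_E^2)_{aa}\le\omega\Gamma_{aa}=\operatorname{tr}(\tau_z\Lambda R_a)$, as claimed.

Let $s_r=\operatorname{tr}(\rho^{\otimes t}P_S)$ for $|S|=r$, and $s_r=0$ for $r>t$. Average (16) over $z$ and expand $R_a$ over the copies. For a copy $\ell$ that belongs to $S$, use $P_S\preceq P_{S\setminus\{\ell\}}$. This gives

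$$\mathbb E(\Gamma_E^2)_{aa}\le t\mu_a\left(h+\binom th s_h+\binom t{h-1}s_{h-1}\right).$$

To bound $s_r$, write the symmetrizer as an average of permutations. A cycle of length $f$ contributes the factor $\sum_{c\text{ light}}\mu_c^f\le t^{-(f-1)/2}$. Hence

$$s_r\le\frac1{r!}\prod_{j<r}\Big(1+\frac j{\sqrt t}\Big).$$

Using $r!\ge(r/e)^r$, we get, for $r\ge9\sqrt t$,

$$\binom tr s_r\le\left(e^2\Big(\frac t{r^2}+\frac{\sqrt t}r\Big)\right)^r\le1.$$

It follows that

$$\sum_{c\text{ light}}\operatorname{Var}\Gamma_{ca}\le\mathbb E(\Gamma_E^2)_{aa}\le t\mu_a(h+2)\le13\,t^{3/2}\mu_a.$$

So the light pairs contribute at most $13dt^{3/2}$ to (15). □
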